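\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Asymptotics of Bayes Factor in Stochastic Differential Equations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maitra and Bhattacharya studied the Bayes factor $I_T$ for comparing two stochastic differential equations ($SDE$'s) with time-dependent covariates, observed on $[0,T]$. Their main theorem states that $T^{-1}E(\log I_T)\to-\delta$, where $\delta$ is a Kullback-Leibler divergence rate, and that $\Var(\log I_T)=O(T^2)$.

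We prove this theorem in a few lines. Under its hypotheses the noise enters the log-likelihood ratio linearly, through a single finite-dimensional martingale, and can be taken outside the integral over the prior. The It\^o isometry and an elementary bound on a non-random integral finish the proof.

The argument dispenses with two of the nine original assumptions, including the $Q^*$ property. It also gives $\Var(\log I_T)=O(T)$ and $T^{-1}\log I_T\to-\delta$ almost surely, so the inconsistency previously reported for a single equation does not occur. For systems of $SDE$'s we obtain the $iid$ limit theorem uniformly in the number of individuals. We also obtain the non-$iid$ limit theorem, with qualifications that an example shows cannot simply be omitted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When several individuals are followed in continuous time, it is natural to describe each by a stochastic differential equation ($SDE$) whose drift contains random effects; see \citet{Delattre13}. If covariates are recorded too, one has to choose both the form of the drift and the covariates that enter it. The standard Bayesian tool for such choices is the Bayes factor \citep{Kass95}.

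Its asymptotic theory in this setting was begun by \citet{MB1}, who let the number of individuals grow, and by \citet{MB2}, henceforth MB, who also let the time domain $[0,T]$ grow. The main theorem of MB, their Theorem 6, concerns the mean and variance of the log-Bayes factor of one individual. Their results on systems are deduced from it. The proof adapts to continuous time the martingale approach to Bayes factors found in \citet{Walker04}. After four lemmas, it obtains an upper bound from posterior predictive densities and an assumption on them called the $Q^*$ property. The lower bound takes two uniform integrability arguments, and the variance requires a further argument.

General convergence theorems are also available. \citet{Chatterjee20} derive almost sure convergence of Bayes factors for dependent sequences from the theory of \citet{Shalizi09}, subject to six conditions that include uniform convergence on sieves. \citet{Su21} use large deviations to treat ergodic observations in discrete or continuous time. To follow either route one would have to fit the $SDE$ model into the general framework and then deal separately with the two moments, which an almost sure limit does not control.

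In this article we argue directly. We observe that one of the assumptions of MB forces all the competing drifts into a space of dimension at most $p+1$, where $p$ is the number of covariates. Consequently
\[
|\log I_T-\ell_T|\le r\|Z_T\|,
\]
where $\ell_T$ is non-random, $r$ is a constant, and $Z$ is a martingale with $E\|Z_T\|^2=O(T)$. This one inequality controls the mean, the variance and the sample paths.

The tools are classical. Identifying the exponential rate of an integrated likelihood with an essential infimum of Kullback-Leibler divergences goes back to \citet{Berk66}; see \citet{Berk70} for exponential models. Linearity of the stochastic part of a log-likelihood is exploited systematically by \citet{Spokoiny22}. Closer to our setting, \citet{Chatterjee20} obtain uniform convergence in an autoregressive example from two sufficient statistics, and \citet{MB3} approximate the log-likelihood of a state space $SDE$ by an expression linear in a Brownian increment. What we add is that the model of MB has this structure exactly, and that the structure alone gives their theorem in a stronger form.

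Section \ref{sec:setup} describes the model, and Section \ref{sec:assumptions} gives the assumptions and the only lemma needed for the main theorem. That theorem is stated in Section \ref{sec:single} and illustrated in Section \ref{sec:example}. Section \ref{sec:systems} treats systems, and Section \ref{sec:summary} concludes. Proofs are in the supplement, where Sections \ref{sec:pf_linear} and \ref{sec:pf_main} make up the whole proof of the main theorem.

\section{The model selection problem in the $SDE$ set-up}
\label{sec:setup}

For $i=1,\ldots,n$ and $j=0,1$, consider
\begin{equation}
dX_i(t)=\phi_{i,\xi_j^{(i)}}(t)\,b_{\beta_j^{(i)}}(t,X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad X_i(0)=x^i.
\label{eq:sde}
\end{equation}
The $W_i$ are standard Wiener processes, the individuals are independent, and $\sigma$ is known. The index $j=0$ denotes the true model and $j=1$ its competitor; the functions $b_{\beta_0}$ and $b_{\beta_1}$ need not have the same form. Expectations and almost sure statements refer to the true model.

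\subsection{Covariates and random effects}

Individual $i$ has non-random covariates $z_{i1}(t),\ldots,z_{ip}(t)$, which enter through
\[
\phi_{i,\xi}(t)=\xi^\top\bg_i(t),\qquad
\bg_i(t)=\bigl(1,g_1(z_{i1}(t)),\ldots,g_p(z_{ip}(t))\bigr)^\top .
\]
A covariate absent from a model has coefficient zero. The parameters $\theta_j^{(i)}=(\beta_j^{(i)},\xi_j^{(i)})$ lie in a subset $\Theta=\mathfrak B\times\Gamma$ of a Euclidean space. The true values $\theta_0^{(i)}$ are fixed, while the $\theta_1^{(i)}$ are independent with common prior $\pi$. We suppress $i$ until Section \ref{sec:systems}.

\subsection{The likelihood ratio and the Bayes factor}

Relative to the equation without drift, the likelihood on $[0,T]$ is
\[
f_{\theta_j,T}=\exp\left(\int_0^T\frac{\phi_{\xi_j}b_{\beta_j}}{\sigma^2}\,dX(s)
-\frac12\int_0^T\frac{\phi_{\xi_j}^2b_{\beta_j}^2}{\sigma^2}\,ds\right),
\]
with the integrands evaluated at $(s,X(s))$. The Bayes factor is
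\[
I_T=\int_\Theta R_T(\theta_1)\,\pi(d\theta_1),\qquad R_T(\theta_1)=f_{\theta_1,T}/f_{\theta_0,T}.
\]
Put $a_j(s)=b_{\beta_j}(s,X(s))/\sigma(s,X(s))$ and $h=\phi_{\xi_1}a_1-\phi_{\xi_0}a_0$. Substituting the true equation for $dX$ gives
\begin{equation}
\log R_T(\theta_1)=\int_0^Th(s)\,dW(s)-\frac12\int_0^Th^2(s)\,ds.
\label{eq:logR}
\end{equation}

\section{Assumptions and a linear form of the log-likelihood ratio}
\label{sec:assumptions}

We number the assumptions as MB do, without their double primes. Each is implied by its counterpart in MB.

\begin{itemize}
\item[(H1)] $\Theta$ is compact.
\item[(H2)] $b_{\beta_j}(s,x)$ and $\sigma(s,x)$ are $C^1$ in $x$, and their squares are at most $K(1+x^2)$ for a constant $K$.
\item[(H3)] $b_{\beta_j}(s,x)$ depends continuously on the pair $(x,\beta_j)$.
\item[(H4)] There are continuous functions $\kappa_0(\beta_0)>0$, $\kappa_1(\beta_1)>0$ and $\bar\kappa(\beta_0,\beta_1)$, and a constant $C$, such that for all large $T$, all $s\in[0,T]$, all $x$, all parameter values and $j=0,1$,
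\[
\left|\frac{b_{\beta_j}^2(s,x)}{\sigma^2(s,x)}-\kappa_j\right|
+\left|\frac{b_{\beta_0}(s,x)b_{\beta_1}(s,x)}{\sigma^2(s,x)}-\bar\kappa\right|
\le C(1+x^2)\exp(-T^5).
\]
\item[(H5)] The $l$-th covariate is continuous in time with values in a fixed compact set, on which $g_l$ is continuous. Moreover, the matrices
\[
G_T=\frac1T\int_0^T\bg(s)\bg(s)^\top ds
\]
converge to a limit $G$ as $T\to\infty$.
\end{itemize}

MB write (H4) as two-sided bounds with error terms of the type $K_\beta(1+x^2+\|\beta\|^2)/(c+\exp(T^5))$, where $K_\beta$ is continuous and $c>0$. Compactness turns these into the form above. Their version of (H5) also contains a condition on averages over individuals, which we do not need. In the main theorem, (H2) and (H3) serve only to make the model well defined.

Let
\[
u=u(\theta_0,\theta_1)=\frac{\bar\kappa\,\xi_1-\kappa_0\,\xi_0}{\sqrt{\kappa_0}},\qquad
v(s)=\frac{a_0(s)}{\sqrt{\kappa_0}},\qquad
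Z_T=\int_0^Tv(s)\bg(s)\,dW(s).
\]
The vector $u$ is non-random, and $Z_T$ does not involve $\theta_1$. By continuity and compactness there are constants $r$ and $\gamma$, common to all individuals and all parameter values, with $\|u\|\le r$ and $\|\bg(s)\|\le\gamma$. Here $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

\begin{lemma}
\label{lem:linear}
Under (H1)--(H5) we have $v^2=1$ and $h=v\,u^\top\bg$. Consequently
\begin{equation}
\log R_T(\theta_1)=u^\top Z_T-\frac T2\,u^\top G_Tu,\qquad E\|Z_T\|^2\le\gamma^2T.
\label{eq:linear}
\end{equation}
\end{lemma}

The proof is in Section \ref{sec:pf_linear}. We work with the version of $R_T(\theta_1)$ given by (\ref{eq:linear}), which is continuous in $(T,\theta_1)$. By Fubini's theorem, any jointly measurable version gives the same $I_T$ almost surely.

\section{Convergence of Bayes factor in time for a single individual}
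\label{sec:single}

\subsection{The Kullback-Leibler conditions on the prior}

By (\ref{eq:logR}) and Lemma \ref{lem:linear}, the Kullback-Leibler divergence $E(-\log R_t(\theta_1))$ has time derivative
\[
\mathcal K'_t(\theta_1)=\tfrac12Eh^2(t)=\tfrac12\bigl(u^\top\bg(t)\bigr)^2.
\]
Its long-run average, denoted $\bar{\mathcal K}^\infty$ in MB, is therefore
\begin{equation}
k(\theta_1)=\lim_{T\to\infty}\frac1T\int_0^T\mathcal K'_t(\theta_1)\,dt=\tfrac12u^\top Gu.
\label{eq:k}
\end{equation}
MB introduce the number $\delta\ge0$ through two conditions.
\begin{itemize}
\item[(H6)] $\inf_t\mathcal K'_t(\theta_1)\ge\delta$ for $\pi$-almost every $\theta_1$.
\item[(H7)] $\pi(\delta\le k\le\delta+c)>0$ for every $c>0$.
\end{itemize}
Averaging (H6) over time gives $k\ge\delta$ for $\pi$-almost every $\theta_1$. Together with (H7), this says that
\begin{equation}
\delta=\essinf_{\pi}k.
\label{eq:delta}
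\end{equation}
We use nothing else about the prior. In particular, we do not need the last two assumptions of MB. Their (H9) requires the analogue of $\mathcal K'_t$ for the posterior predictive density to exist as a limit in expectation. Their (H8), the $Q^*$ property, requires its mean to have lower limit at least $\delta$.

\subsection{Main result}

\begin{theorem}
\label{thm:main}
Assume (H1)--(H7). More generally, assume only (H1)--(H5) and define $\delta$ by (\ref{eq:delta}). Then
\begin{itemize}
\item[(i)] $T^{-1}E(\log I_T)\to-\delta$ as $T\to\infty$;
\item[(ii)] $\Var(\log I_T)\le r^2\gamma^2T$ for every $T>0$;
\item[(iii)] $T^{-1}\log I_T\to-\delta$ almost surely as $T\to\infty$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{sec:pf_main}. Theorem 6 of MB consists of (i) and the bound $T^{-2}\Var(\log I_T)=O(1)$, which follows from (ii). Applying the theorem twice gives the following.

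\begin{corollary}
\label{cor:two}
Let two competing models satisfy the assumptions of Theorem \ref{thm:main}, with Bayes factors $I_{1T}$, $I_{2T}$ against the truth and constants $\delta_1$, $\delta_2$. Then $T^{-1}\log(I_{1T}/I_{2T})\to\delta_2-\delta_1$ almost surely and in mean square, hence also in expectation.
\end{corollary}

\begin{remark}
\label{rem:inconsistency}
\upshape
MB assert in addition that $T^{-2}\Var(\log I_T)$ fails to tend to zero, and describe the Bayes factor for one individual as inconsistent. By (ii) and (iii), this is not so. Their argument rests on a certain function of a mean value point being non-constant. That point depends on $T$, so the variance of the function can be positive for every $T$ and still tend to zero.
\end{remark}

\subsection{Coefficients that depend on the time horizon}

In (\ref{eq:sde}), as in MB, the functions $b_{\beta_j}$ and $\sigma$ do not change with $T$. Lemma \ref{lem:linear} uses this to remove the error term in (H4). One might prefer to read (H4) as a condition on a family of equations indexed by $T$, in which the error term is really present. The conclusions of MB hold under that reading too, by the same proof with one remainder estimate added (Section \ref{sec:pf_array}).

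\begin{theorem}
\label{thm:array}
Let $b_{\beta_j}$ and $\sigma$ depend on $T$, and assume (H1)--(H5) with $K$, $C$, $\kappa_0$, $\kappa_1$ and $\bar\kappa$ independent of $T$. Then (\ref{eq:k}) remains true with $\mathcal K'_t=\frac12Eh^2(t)$, so that (H6), imposed at each horizon, and (H7) still imply (\ref{eq:delta}). With $\delta$ as in (\ref{eq:delta}), as $T\to\infty$,
\[
T^{-1}E(\log I_T)\to-\delta\qquad\text{and}\qquad\Var(\log I_T)=O(T).
\]
\end{theorem}

Elsewhere in this article the coefficients do not depend on $T$.

\section{Illustration with a special case}
\label{sec:example}

Take $p=0$, $b_{\beta_0}=b_{\beta_1}=\sigma\equiv1$ and $\xi_0=0$, and let $\pi$ give mass $1/2$ to each of $\xi_1=\pm1$. Then (H1)--(H7) hold with $\delta=1/2$, and
\[
\log I_T=-\frac T2+\log\cosh W(T).
\]
Since $0\le|w|-\log\cosh w\le\log2$, Brownian scaling gives
\[
E(\log I_T)=-\delta T+\sqrt T\,E|W(1)|+O(1),\qquad
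\frac1T\Var(\log I_T)\to\Var|W(1)|>0.
\]
Thus the order $T$ in Theorem \ref{thm:main}(ii) cannot be improved.

\section{Convergence of Bayes factor as both time and the number of individuals grow}
\label{sec:systems}

The Bayes factor for the whole system is $\tilde I_{n,T}=\prod_{i=1}^nI_{i,T}$. Throughout this section every individual satisfies the assumptions of Theorem \ref{thm:main}, with constant $\delta_i$. Put
\[
D_{n,T}=\frac1n\sum_{i=1}^n\|G_{i,T}-G_i\|.
\]
Both theorems below are immediate from the next lemma, which is proved in Section \ref{sec:pf_system}.

\begin{lemma}
\label{lem:system}
There are random variables $\varepsilon_T$, free of $n$ and tending to zero almost surely as $T\to\infty$, such that for all $n\ge1$ and $T\ge1$,
\[
\left|\frac1{nT}\log\tilde I_{n,T}+\frac1n\sum_{i=1}^n\delta_i\right|\le\varepsilon_T+\frac{r^2}2D_{n,T}.
\]
\end{lemma}

\subsection{The $iid$ case}

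When the individuals are independent and identically distributed ($iid$) in the sense of MB, there are no covariates and $\delta_i=\delta$ for all $i$. Hence $D_{n,T}=0$.

\begin{theorem}
\label{thm:iid}
In the $iid$ case, almost surely,
\[
\sup_{n\ge1}\left|\frac1{nT}\log\tilde I_{n,T}+\delta\right|\to0\qquad\text{as }T\to\infty.
\]
\end{theorem}

This contains Theorem 8 of MB, whose proof lets $n\to\infty$ first and $T\to\infty$ afterwards.

\subsection{The non-$iid$ case}

In general, (H5) gives $D_{n,T}\to0$ as $T\to\infty$ for each fixed $n$.

\begin{theorem}
\label{thm:noniid}
Suppose that $\delta^\infty=\lim_nn^{-1}\sum_{i=1}^n\delta_i$ exists, and let $\Delta_{n,T}=(nT)^{-1}\log\tilde I_{n,T}+\delta^\infty$. Then, almost surely,
\begin{itemize}
\item[(i)] $\lim_{n}\lim_{T}\Delta_{n,T}=0$;
\item[(ii)] $\Delta_{n,T}\to0$ along every sequence on which $n\to\infty$, $T\to\infty$ and $D_{n,T}\to0$;
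\item[(iii)] $\lim_T\limsup_n|\Delta_{n,T}|=0$, provided that $\lim_T\limsup_nD_{n,T}=0$.
\end{itemize}
\end{theorem}

\begin{remark}
\label{rem:counter}
\upshape
Theorem 12 of MB asserts the limit with no condition on $D_{n,T}$, and its proof lets $n\to\infty$ first. Their Lemma 11 asserts that $\delta^\infty$ always exists. Neither assertion holds in that generality.

Take $p=1$, $g_1(z)=z$ on $[1,2]$, $b_{\beta_0}=b_{\beta_1}=\sigma\equiv1$, $x^i=0$ and $\xi_0^{(i)}=(0,0)$. Let $\pi$ be a point mass with $\xi_1=(0,1)$. Let $z_i(t)$ equal $2$ for $t\le i$ and $1$ for $t\ge i+1$, and be linear in between. Then $\mathcal K'_t=z_i^2(t)/2$, so (H1)--(H7) hold with $\delta_i=1/2$. The remaining assumptions of MB hold as well: the posterior predictive density is that of the single competing parameter, and at each $t$ all but finitely many $z_i(t)$ equal $2$. But $\log I_{i,T}=2W_i(T)-2T$ for $i\ge T$. By the strong law, for every $T$,
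\[
\lim_{n\to\infty}\frac1{nT}\log\tilde I_{n,T}=-2\ne-\frac12=-\delta^\infty\qquad\text{almost surely}.
\]

If the final value of $z_i$ is changed from $1$ to $w_i\in\{1,2\}$, then $\delta_i=w_i^2/2$. Alternating the two values in sufficiently long blocks makes the averages of the $\delta_i$ oscillate, so that $\delta^\infty$ does not exist.
\end{remark}

\section{Summary and discussion}
\label{sec:summary}

Under the assumptions of MB, the log-Bayes factor differs from a non-random quantity by $O(\sqrt T)$ in $L^2$. This gives their main theorem without any analysis of the posterior, and shows that one individual observed for a long time already yields almost sure convergence.

The proof also shows how strong (H4) is. It makes every $b_{\beta_1}$ a constant multiple of $b_{\beta_0}$, so that the models differ only through their time-dependent factors. Comparisons between drifts of different shapes in $x$ lie outside both the theorem of MB and ours.

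\newpage
\setcounter{section}{0}
\renewcommand\thesection{S-\arabic{section}}
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Lemma \ref{lem:linear}}
\label{sec:pf_linear}

The left side of the inequality in (H4) does not involve $T$. Fixing $(s,x)$ and letting $T\to\infty$ shows that it vanishes. Hence $a_0^2=\kappa_0$ and $a_0a_1=\bar\kappa$. It follows that $v^2=1$, $a_0=v\sqrt{\kappa_0}$ and $a_1=v\bar\kappa/\sqrt{\kappa_0}$, so
\[
h=(a_1\xi_1-a_0\xi_0)^\top\bg=v\,u^\top\bg.
\]
Inserting this in (\ref{eq:logR}) gives the identity in (\ref{eq:linear}). By the It\^o isometry, $E\|Z_T\|^2=\int_0^T\|\bg(s)\|^2ds\le\gamma^2T$.\done

\section{Proof of Theorem \ref{thm:main}}
\label{sec:pf_main}

Define the non-random number
\[
\ell_T=\log\int_\Theta\exp\left(-\frac T2\,u^\top G_Tu\right)\pi(d\theta_1).
\]
Since $|u^\top Z_T|\le r\|Z_T\|$ for all $\theta_1$, Lemma \ref{lem:linear} gives
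\begin{equation}
|\log I_T-\ell_T|\le r\|Z_T\|.
\label{eq:sandwich}
\end{equation}
Therefore
\begin{equation}
\Var(\log I_T)+\bigl(E\log I_T-\ell_T\bigr)^2=E(\log I_T-\ell_T)^2\le r^2\gamma^2T,
\label{eq:L2}
\end{equation}
which proves (ii).

Next, $|\frac12u^\top G_Tu-k|\le d_T$, where $d_T=\frac12r^2\|G_T-G\|\to0$. By (\ref{eq:delta}), for every $c>0$,
\[
0<\pi(k\le\delta+c)\,e^{-T(\delta+c+d_T)}\le e^{\ell_T}\le e^{-T(\delta-d_T)},
\]
and so
\begin{equation}
\left|\frac{\ell_T}T+\delta\right|\le d_T+c-\frac1T\log\pi(k\le\delta+c).
\label{eq:laplace}
\end{equation}
Letting $T\to\infty$ and then $c\to0$ gives $\ell_T/T\to-\delta$. With (\ref{eq:L2}) this proves (i), and completes the proof of Theorem 6 of MB.

For the additional assertion (iii), let $Y=\sup_{T\ge1}T^{-3/4}\|Z_T\|$. Doob's inequality gives $E\sup_{t\le T}\|Z_t\|^2\le4\gamma^2T$. Splitting $[1,\infty)$ into the intervals $[2^m,2^{m+1}]$, we get
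\begin{equation}
EY^2\le\sum_{m\ge0}2^{-3m/2}\cdot4\gamma^2\,2^{m+1}\le28\gamma^2.
\label{eq:Y}
\end{equation}
Thus $Y<\infty$ almost surely, and (\ref{eq:sandwich}) gives $T^{-1}|\log I_T-\ell_T|\le rYT^{-1/4}\to0$.\done

\section{Proof of Theorem \ref{thm:array}}
\label{sec:pf_array}

We use a standard moment bound \citep[Chapter 2, Theorem 4.4]{Mao11}. If the squared drift and diffusion coefficients of an $SDE$ are at most $K'(1+x^2)$ and $X(0)$ is non-random, then
\[
E\sup_{s\le T}X^4(s)\le\bigl(1+27X^4(0)\bigr)\exp(C'T^4)\qquad(T\ge1),
\]
where $C'$ depends only on $K'$. Hence $\eta=\exp(-T^5)\bigl(1+\sup_{s\le T}X^2(s)\bigr)$ satisfies $E(T\eta)^2\to0$. Below, the constants in $O(\cdot)$ are non-random and free of $T$, $s$ and $\theta_1$.

By (H4), $a_j^2=\kappa_j+O(\eta)$ and $a_0a_1=\bar\kappa+O(\eta)$ on $[0,T]$. Letting $T\to\infty$ in (H4) at $(s,x)=(0,0)$ also gives $\bar\kappa^2=\kappa_0\kappa_1$. Put
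\[
\rho=h-v\,u^\top\bg=\phi_{\xi_1}\left(a_1-\frac{\bar\kappa}{\kappa_0}a_0\right).
\]
Expanding the squares, we find
\[
v^2=1+O(\eta),\qquad\rho^2=O(\eta),\qquad h^2=(u^\top\bg)^2+O(\eta).
\]
The first relation gives $E\|Z_T\|^2=O(T)$, and the last gives (\ref{eq:k}).

Let $L(\theta_1)=\int_0^T\rho\,dW-\frac12\int_0^T\rho^2ds$, taken jointly measurable. Then $EL^2=O(1)$ by the It\^o isometry. Also $Ee^L\le1$, because a stochastic exponential is a supermartingale. Equation (\ref{eq:logR}) now reads
\[
\log R_T=u^\top Z_T-\frac T2\,u^\top G_Tu+L+O(T\eta).
\]
Let $\mu$ be the non-random probability measure $\exp(-\frac T2u^\top G_Tu-\ell_T)\,\pi(d\theta_1)$, and let $J=\int e^Ld\mu$. In place of (\ref{eq:sandwich}) we have
\[
|\log I_T-\ell_T|\le r\|Z_T\|+|\log J|+O(T\eta).
\]
If $J\ge1$, then $(\log J)^2\le J$. If $J<1$, then $\int L\,d\mu\le\log J<0$ by Jensen's inequality. Therefore
\[
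E(\log J)^2\le EJ+\int EL^2\,d\mu=O(1).
\]
It follows that $E(\log I_T-\ell_T)^2=O(T)$. The limit $\ell_T/T\to-\delta$ is unchanged, so both conclusions follow.\done

\section{Proof of Lemma \ref{lem:system}}
\label{sec:pf_system}

We first make (\ref{eq:laplace}) uniform in $i$. The functions $k_i$ are uniformly equicontinuous on $\Theta$, because $u$ is bounded and uniformly continuous in $(\theta_0,\theta_1)$ and $\|G_i\|\le\gamma^2$. Given $c>0$, partition $\Theta$ into finitely many Borel cells, on each of which every $k_i$ varies by at most $c/2$. Let $m(c)$ be the smallest positive prior mass of a cell. The set $\{k_i\le\delta_i+c/2\}$ has positive mass, so it meets a cell of positive mass, and $k_i\le\delta_i+c$ on that cell. Hence $\pi(k_i\le\delta_i+c)\ge m(c)$ for all $i$.

The variables $Y_i$ of Section \ref{sec:pf_main} are independent, and their second moments are uniformly bounded by (\ref{eq:Y}). Kolmogorov's strong law gives $n^{-1}\sum_{i=1}^n(Y_i-EY_i)\to0$, so $S=\sup_nn^{-1}\sum_{i=1}^nY_i$ is almost surely finite. Averaging (\ref{eq:sandwich}) and (\ref{eq:laplace}) over $i$ now gives the required inequality with
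\[
\varepsilon_T=rST^{-1/4}+\inf_{c>0}\left(c-\frac1T\log m(c)\right),
\]
which tends to zero almost surely.\done

\end{document}
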